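# OPTIMAL MINIBATCH ESTIMATION OF THE NORMALIZED CUT BY ACCOUNTING FOR UNSEEN COMMUNITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many nodes a minibatch needs in order to approximate the normalized cut loss of a partition of an arbitrary graph with non-negative weights. The answer is tight up to a constant factor in the accuracy, the confidence, the community sizes and the loss. For large losses we also find the leading constant. The optimal batch can be smaller than the number of communities, and it is attained by reweighting the terms of the usual minibatch loss. No adaptive sampler does better, even if it knows the graph. The same method gives the exact leading constant for support size estimation, closing a gap in the bounds of Wu and Yang.

## 1 INTRODUCTION

The normalized cut (Shi & Malik, 2000) measures how well a partition separates a graph into communities. It is also a training loss for encoders that assign nodes to communities. Evaluating it requires running the encoder on every node, so on large graphs it is estimated from a minibatch.

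The paper introducing Deep MinCut (Anonymous, n.d.; henceforth DMC) supports this practice with its Theorem 2. For a fixed partition into $k$ communities, that theorem bounds the probability that a subgraph on $m$ nodes misses the loss by more than a relative error $\varepsilon$. The bound falls below $\delta$ only if
$$m\ \ge\ 394\,k\,\varepsilon^{-2}\log(4k/\delta).$$
The theorem also assumes i.i.d. adjacency entries, which rules out planted communities.

In this work, we remove that assumption and find the optimal batch size. Suppose that every community holds at least a fraction $p$ of the volume and that the loss is at least $\ell$. Put $R=\ell/\log(1/\delta)$. When $p$ and $p\ell$ are below an absolute constant, the optimal number of nodes has order
$$\frac1p\left(\frac1{\varepsilon^2R}+\frac{\log^2(1/\varepsilon)}{\log(2+R)}\right).$$
When $R\to\infty$, $p\ell\to0$ and $\varepsilon=R^{-o(1)}$, which includes fixed $\varepsilon$, it equals
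$$(1+o(1))\,\frac{\operatorname{arccosh}^2(1/\varepsilon)}{4\,p\log R}.$$

In the setting of DMC, where $p\asymp1/k$ and $\ell\asymp k$, it follows that $O(k/\log k)$ nodes suffice for fixed $\varepsilon$ and $\delta$. Such a batch misses most communities. We compensate by weighting each observed community according to the number of its nodes in the batch.

## 2 RELATED WORK

**Cuts of sampled subgraphs.** A random induced subgraph estimates the maximum cut of a dense graph (Alon et al., 2003), and $O(\varepsilon^{-2})$ nodes are now known to suffice (Bender & Krauthgamer, 2026; Bei & Wu, 2026; He, 2026). Bolla et al. (2010) treat balanced multiway cuts. These results approximate an optimum additively. Our question is the relative error for a given partition with many parts.

**Sparsifiers and sketches** approximate the cuts of arbitrary graphs (Batson et al., 2012; Andoni et al., 2016; Lau et al., 2025). They reduce the number of edges or bits, but evaluating the loss still uses the assignments of all nodes.

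**Estimating the unseen.** On the complete graph with loops, our problem amounts to estimating the support size of a distribution whose non-zero masses are at least $1/k$. Valiant & Valiant (2011) showed that this takes $\Theta(k/\log k)$ samples at fixed accuracy. The closest work to ours is Wu & Yang (2019). For error $\varepsilon k$ with $\varepsilon\to0$ and $\varepsilon=k^{-o(1)}$, they place the sample complexity between $1/(2e^2)$ and $1/2.494$ times $k\log^2(1/\varepsilon)/\log k$, asymptotically. We know of no later determination of the constant. We show that it is $1/4$.

**Origins of the techniques.** Poisson sampling, estimators linear in the counts, and moment-matching priors follow Wu & Yang (2019) and Raskhodnikova et al. (2009). Estimators whose bias is an oscillating entire function appear in Orlitsky et al. (2016). Complex analysis combined with Hellinger or $\chi^2$ bounds appears in Polyanskiy et al. (2017) and Polyanskiy & Wu (2019). Our cosine is the classical limit of Chebyshev polynomials (van der Maas, 1954), and Lemma 2 uses Bernstein–Szegő polynomials (see Akhiezer, 1956). Our contribution is a pair of estimates with matching exponents (Lemmas 1 and 3), their use for a sum of ratios, and hard instances that withstand adaptive sampling.

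## 3 NORMCUT LOSS AND MINIBATCHES

**Graphs.** A graph on $n$ nodes is a non-zero matrix $\mathbf A\in\mathbb R_{\ge0}^{n\times n}$. It may be directed and may have loops. Let $\mathbf D$ be the diagonal matrix of row sums and let $\mathbf L=\mathbf D-\mathbf A$. DMC also admits negative weights. We exclude them, since volumes could then cancel to zero.

**Communities.** A partition is a matrix $\mathbf H\in\{0,1\}^{n\times k}$ with one-hot rows and columns $h_1,\dots,h_k$. With the convention $0/0=0$, the volume fractions, the conductances and the *normcut loss* are
$$p_i=\frac{h_i^T\mathbf Dh_i}{\operatorname{Tr}\mathbf D},\qquad \phi_i=\frac{h_i^T\mathbf Lh_i}{h_i^T\mathbf Dh_i}\in[0,1],\qquad \mathcal L=\sum_{i=1}^k\phi_i .$$
We call $\mathbf H$ *$p$-balanced* if $p_i\ge p$ for every non-empty community. In that case $\mathcal L\le1/p$. The proof in DMC uses a similar condition, that each community has at least $n/(2k)$ nodes.

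**Minibatch estimators.** An estimator of size $m$ is a randomized procedure that reads at most $m$ rows of $\mathbf H$ and outputs a number. It knows $\mathbf A$, $k$ and all parameters, and it may choose the rows adaptively.

Let $m^*(p,\ell,\varepsilon,\delta)$ be the least $m$ with the following property. For every graph and every $k$, some estimator of size $m$ lands in $(1\pm\varepsilon)\mathcal L$ with probability at least $1-\delta$, for each $p$-balanced $\mathbf H$ with $\mathcal L\ge\ell$.

Throughout, $0<\varepsilon\le1/2$, $0<\delta\le1/5$ and $0<p\ell\le1$. Logarithms are natural, and
$$t=\log(1/\delta),\qquad R=\ell/t,\qquad U=\frac1{\varepsilon^2R}+\frac{\log^2(1/\varepsilon)}{\log(2+R)}.$$

## 4 ESTIMATING THE LOSS

We begin with the unmodified loss of a sampled subgraph. We then correct it for unseen communities and show that the two estimators together are optimal. All proofs are in Appendix A.

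### 4.1 PLUG-IN APPROACH

**Sampling method.** Like DMC, which follows Hamilton et al. (2017), we sample ego-networks. Ours have at most one neighbour. Fix $b>0$ and $q\in(0,1]$. Draw a $\mathrm{Poi}(b)$ number of independent *roots*, choosing node $u$ with probability $\mathbf D_{uu}/\operatorname{Tr}\mathbf D$. Independently with probability $q$, a root $u$ receives one neighbour, which is $v$ with probability $\mathbf A_{uv}/\mathbf D_{uu}$.

Let $N_i$ count the roots in community $i$, and let $X_i$ count those that received a neighbour outside it. By Poisson splitting, the pairs $(N_i,X_i)$ are independent, with
$$N_i\sim\mathrm{Poi}(bp_i),\qquad X_i\mid N_i\sim\mathrm{Bin}(N_i,q\phi_i).\tag{1}$$
We write $\lambda=bp$. For $q=1$, the normcut loss of the subgraph formed by the sampled arcs, each with unit weight, is $\widetilde{\mathcal L}=\sum_iX_i/N_i$.

**Theorem 1.** *Let $q=1$ and $\lambda\ge32\log(e/\varepsilon)$. For every graph and every $p$-balanced $\mathbf H$,*
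$$P\big(|\widetilde{\mathcal L}-\mathcal L|>\varepsilon\mathcal L\big)\le2\exp(-\varepsilon^2\lambda\mathcal L/32).$$

The loss of a subgraph is at most its number of nodes. So when $\mathcal L\asymp k$, no unmodified loss can succeed with $o(k)$ nodes.

### 4.2 CORRECTING FOR UNSEEN COMMUNITIES

**Weights.** Fix $s\ge0$ and put $\sigma=4\sqrt\lambda+2\sqrt s$. Define an entire function $F$ and real numbers $g(j)$ by
$$F(z)=\frac{\cos(\sigma\sqrt{z-\lambda})}{\cosh(\sigma\sqrt\lambda)},\qquad e^zF(z)=\sum_{j\ge0}g(j)\frac{z^j}{j!}.\tag{2}$$
Then $g(0)=F(0)=1$, and $\mathbb E\,g(N)=F(x)$ for $N\sim\mathrm{Poi}(x)$.

**Algorithm 1: Corrected normcut loss.**

1. Sample roots and neighbours with parameters $b$ and $q$.
2. Read their rows of $\mathbf H$ and form the counts $N_i$ and $X_i$.
3. Return $\displaystyle\widehat{\mathcal L}=\frac1q\sum_{i:\,N_i\ge1}\big(1-g(N_i)\big)\frac{X_i}{N_i}$.

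**Theorem 2.** *For every graph, every $p$-balanced $\mathbf H$ and every $\xi\in(0,1]$,*
$$P\left(|\widehat{\mathcal L}-\mathcal L|>\Big(\frac1{\cosh(4\lambda+2\sqrt{\lambda s})}+\xi\Big)\mathcal L\right)\le2\exp\left(-\frac{q\,\xi^2\mathcal L}{3(2\sigma+5)^2e^{s}}\right).$$

The right side stays below $\delta$ until $s$ approaches $\log R$. The relative bias is then about $1/\cosh(2\sqrt{\lambda\log R})$, which can be small even if $\lambda\ll1$.

### 4.3 OPTIMAL BATCH SIZE

Our main result says that this trade-off is the best possible.

**Theorem 3.**

*(a) Along any sequence of parameters with $R\to\infty$, $\log(1/\varepsilon)=o(\log R)$ and $p\ell\to0$,*
$$m^*(p,\ell,\varepsilon,\delta)=(1+o(1))\,\frac{\operatorname{arccosh}^2(1/\varepsilon)}{4\,p\log R}.$$

*(b) There are absolute constants $c_0,c,C>0$ such that, whenever $p\le c_0$ and $p\ell\le c_0$,*
$$c\,U/p\ \le\ m^*(p,\ell,\varepsilon,\delta)\ \le\ C\,U/p .$$

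*The upper bounds do not need the smallness conditions on $p$ and $p\ell$, and they use non-adaptive batches. The lower bounds hold for undirected, unweighted graphs in which all $k$ communities are non-empty.*

## 5 COMPARISON WITH EARLIER BOUNDS

### 5.1 UNIFORM NODE BATCHES

**Setup.** The proof in DMC samples nodes uniformly. Suppose the entries of $\mathbf A$ lie in $[0,A_{\max}]$ and have average at least $\gamma A_{\max}$. The estimator knows $n$ and the parameters. It sees only the subgraph induced on a uniformly random set of $m$ nodes, together with their rows of $\mathbf H$.

**Results.** Our upper bounds carry over with a factor $1/\gamma$.

**Corollary 1.** *In this model, $m=O(U/(\gamma p))$ nodes give relative error at most $\varepsilon$ with probability at least $1-\delta$, for each $p$-balanced $\mathbf H$ with $\mathcal L\ge\ell$.*

For example, take any matrix with entries in $[\gamma A_{\max},A_{\max}]$, and $k\ge2$ communities of at least $n/(2k)$ nodes each. We may then use $p=\gamma/(2k)$ and $\ell=\gamma(k-1)$. Table 1 compares the bounds for constant $\gamma$.

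Table 1: Batch sizes when $p\asymp1/k$ and $\ell\asymp k$.

| Result | Adjacency entries | Nodes in the batch |
|---|---|---|
| DMC, Theorem 2 | i.i.d. | at least $394\,k\,\varepsilon^{-2}\log(4k/\delta)$ |
| Theorem 1 | no independence | $O\big(k\log(1/\varepsilon)+t/\varepsilon^2\big)$ |
| Theorem 3, Corollary 1 | no independence | $O\big(k\log^2(1/\varepsilon)/\log(2+k/t)+t/\varepsilon^2\big)$ |

### 5.2 SUPPORT SIZE

**Setup.** If all entries of $\mathbf A$ are equal, then $\phi_i=1-p_i$ for non-empty communities, so $\mathcal L+1$ counts them. This leads to a classical problem. Consider distributions whose non-zero masses are at least $1/k$. Let $m^*_{\rm supp}(k,\varepsilon,\delta)$ be the least number of i.i.d. samples that estimate the support size within $\pm\varepsilon k$ with probability at least $1-\delta$.

**Results.** We obtain the exact asymptotics, including at fixed accuracy and at high confidence.

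**Theorem 4.** *Fix $\varepsilon_0<1/2$. If $\varepsilon\le\varepsilon_0$, $k/t\to\infty$ and $\log(1/\varepsilon)=o(\log(k/t))$, then*
$$m^*_{\rm supp}(k,\varepsilon,\delta)=(1+o(1))\,\frac{k}{4\log(k/t)}\,\log^2\frac1{2\varepsilon}.$$

## 6 CONCLUSION

We found the order of the optimal minibatch size for the normcut loss over all non-negatively weighted graphs, and its leading constant under the conditions of Theorem 3(a). We have not determined that constant when $\varepsilon$ is a fixed negative power of $R$ or when $p\ell$ stays bounded away from zero. Like the theorem of DMC, our results concern the value of the loss for a partition fixed before the batch is drawn.

## REFERENCES

N. I. Akhiezer. *Theory of Approximation*. Ungar, 1956.

N. Alon, W. Fernandez de la Vega, R. Kannan, and M. Karpinski. Random sampling and approximation of MAX-CSPs. *JCSS*, 67(2), 2003.

A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, and Q. Zhang. On sketching quadratic forms. In *ITCS*, 2016.

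Anonymous. Unsupervised learning of node embeddings by detecting communities. Manuscript under double-blind review, n.d.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6), 2012.

X. Bei and W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468, 2026.

I. Bender and R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

M. Bolla, T. Kói, and A. Krámli. Testability of minimum balanced multiway cut densities. arXiv:1001.1623, 2010.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

W. Hamilton, Z. Ying, and J. Leskovec. Inductive representation learning on large graphs. In *NeurIPS*, 2017.

S. He. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682, 2026.

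L. C. Lau, R. Wang, and H. Zhou. Spectral sparsification by deterministic discrepancy walk. In *SOSA*, 2025.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 113(47), 2016.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39(3), 2009.

J. Shi and J. Malik. Normalized cuts and image segmentation. *IEEE TPAMI*, 22(8), 2000.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

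G. J. van der Maas. A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.*, 25, 1954.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47(2), 2019.

## A PROOFS

We use Hoeffding's inequality and three other standard facts (Boucheron et al., 2013, Ch. 2; Tsybakov, 2009, §2.4).

- *Poisson tails.* Let $N\sim\mathrm{Poi}(x)$ and $0<\eta\le1$. Then $P(N\le(1-\eta)x)\le e^{-\eta^2x/2}$ and $P(N\ge(1+\eta)x)\le e^{-\eta^2x/3}$.
- *Bernstein.* If the $Y_i$ are independent, $|Y_i|\le M$ and $\sum\mathbb EY_i^2\le V$, then $P(|\sum(Y_i-\mathbb EY_i)|>x)\le2\exp(-x^2/(2V+2Mx/3))$.
- *Le Cam.* Let $\mathsf h^2=\sum_o(\sqrt{Q(o)}-\sqrt{Q'(o)})^2\le1$. For any test between $Q$ and $Q'$ based on $M$ independent draws, the two error probabilities sum to at least $\frac12(1-\mathsf h^2/2)^{2M}\ge\frac12e^{-2M\mathsf h^2}$.

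In asymptotic arguments, $\Lambda=\log R$, and $\eta\in(0,1/20]$ is fixed and sent to zero last. Implied constants may depend on $\eta$. An event is *negligible* if its probability is $o(\delta)$. This holds whenever the probability is $O(e^{-x})$ with $x/t\to\infty$.

### A.1 PLUG-IN LOSS

*Proof of Theorem 1.* Consider a non-empty community $i$. Let $Z_i=X_i/N_i$ and $\vartheta=\pm\varepsilon\lambda/16$. If $N_i\ge\lambda/2$, then $|\vartheta/N_i|\le1$, and (1) gives
$$\mathbb E[e^{\vartheta(Z_i-\phi_i)}\mid N_i]\le\exp\big(N_i\phi_i(e^{\vartheta/N_i}-1-\vartheta/N_i)\big)\le e^{2\phi_i\vartheta^2/\lambda}.$$
For every value of $N_i$, we have $|Z_i-\phi_i|\le1$ and $\mathbb E[|Z_i-\phi_i|\mid N_i]\le2\phi_i$. By convexity, the left side is therefore always at most $1+2\phi_ie^{|\vartheta|}$. Since $P(N_i<\lambda/2)\le e^{-\lambda/8}$,
$$\mathbb Ee^{\vartheta(Z_i-\phi_i)}\le e^{2\phi_i\vartheta^2/\lambda}+2\phi_ie^{-\lambda/16}\le\exp\big(\phi_i(\varepsilon^2\lambda/128+2e^{-\lambda/16})\big).$$
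The assumption on $\lambda$ gives $2e^{-\lambda/16}\le2\varepsilon^2/e^2\le\varepsilon^2\lambda/100$. Multiply over $i$ and apply Markov's inequality. Each tail is at most $\exp\big(-\varepsilon^2\lambda\mathcal L(\frac1{16}-\frac1{128}-\frac1{100})\big)\le e^{-\varepsilon^2\lambda\mathcal L/32}$. □

### A.2 CORRECTED LOSS

Put $y(z)=\sqrt{\lambda+(|z|-\operatorname{Re}z)/2}$. The identity $2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z$ and the triangle inequality show that
$$|\operatorname{Im}\sqrt z|\le y(z),\qquad|\operatorname{Im}\sqrt{z-\lambda}|\le y(z).\tag{3}$$

**Lemma 1.** *Let $F$ be any entire function with $|F(z)|\le Me^{\sigma y(z)}$, where $\sigma\ge0$. Write $e^zF(z)=\sum_jg(j)z^j/j!$. Then for all $j\ge1$,*
$$|g(j)|\le(\sigma+2)\,M\,e^{2\lambda+\sigma^2/8}.$$

*Proof.* On the circle $z=je^{\mathrm i\psi}$, $|\psi|\le\pi$, we have $\operatorname{Re}z=j+2\lambda-2y^2$. Hence
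$$|e^zF(z)|\le Me^{j+2\lambda+\sigma^2/8}\,e^{-2(y-\sigma/4)^2}.$$
Also $y\ge\sqrt j\,|\sin(\psi/2)|\ge\sqrt j\,|\psi|/\pi$. So the average of the last factor over the circle is at most
$$\frac1{\sqrt j}\int_0^\infty e^{-2\max(v-\sigma/4,\,0)^2}\,dv=\frac{\sigma/4+\sqrt{\pi/8}}{\sqrt j}.$$
Cauchy's formula and $j!\le e\sqrt j\,(j/e)^j$ finish the proof, because $e(\sigma/4+\sqrt{\pi/8})\le\sigma+2$. □

*Proof of Theorem 2.* By (3), the function in (2) satisfies Lemma 1 with $M=2e^{-\sigma\sqrt\lambda}$. We have $2\lambda+\sigma^2/8-\sigma\sqrt\lambda=(\sigma-4\sqrt\lambda)^2/8=s/2$, so
$$|1-g(j)|\le B:=(2\sigma+5)e^{s/2}.$$
Let $Y_i=(1-g(N_i))X_i/(qN_i)$. From (1) and $g(0)=1$ we get $\mathbb EY_i=\phi_i(1-F(bp_i))$. For a non-empty community $bp_i\ge\lambda$, so $|F(bp_i)|\le1/\cosh(\sigma\sqrt\lambda)$. Thus
$$|\mathbb E\widehat{\mathcal L}-\mathcal L|\le\mathcal L/\cosh(4\lambda+2\sqrt{\lambda s}).$$
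Moreover $|Y_i|\le B/q$ and $\mathbb EY_i^2\le(B/q)^2\,\mathbb E[X_i/N_i]\le B^2\phi_i/q$. Bernstein's inequality with $x=\xi\mathcal L$ gives the claim. □

### A.3 OPTIMAL BATCH SIZE

The lower bounds rest on three lemmas. We write $\langle x\rangle$ for the unit point mass at $x$. For a signed measure $\nu$, we write $\nu=\nu^+-\nu^-$ for its Jordan decomposition and $\|\nu\|$ for the total mass of $|\nu|$.

**Lemma 2.** *Let $\lambda,r,\kappa>0$ and let $d\ge2$ be an integer. Put $a=2d\sqrt{\lambda/r}$ and $W(x)=1+\kappa(x-\lambda)/\lambda$. There is a finitely supported signed measure $\nu_0$ on $[\lambda,\lambda+r]$ such that $\int f\,d\nu_0=f(0)$ for all polynomials $f$ of degree at most $d$, and*
$$\int W\,d|\nu_0|\le\big(\sqrt{1+\lambda/r}+\sqrt{\kappa+\lambda/r}\big)^2\cosh a .$$
*If $\kappa=1$, this integral is also at most $2e^a$.*

*Proof.* Substitute $x=\lambda+r\sin^2\psi$ and put $\beta=\sqrt{1+\kappa r/\lambda}$. Define
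$$E(\psi)=(\cos\psi+\mathrm i\beta\sin\psi)^2e^{2\mathrm i(d-1)\psi},\qquad T(x)=\tfrac12\big(E(\psi)+E(-\psi)\big).$$
The expression for $T$ is a real combination of the functions $\cos2j\psi$ with $0\le j\le d$. So $T$ is a polynomial in $x$ of degree at most $d$.

For $\psi\in[0,\pi/2]$ we have $T=\operatorname{Re}E$ and $|E|=W(x)$, while the argument of $E$ increases from $0$ to $d\pi$. Hence there are points $x_0<\dots<x_d$ in $[\lambda,\lambda+r]$ with $T(x_j)=(-1)^jW(x_j)$.

Let $\nu_0=\sum_jc_j\langle x_j\rangle$, where $c_j=\prod_{i\ne j}x_i/(x_i-x_j)$ are the Lagrange weights for evaluation at $0$. The sign of $c_j$ is $(-1)^j$, so $\int W\,d|\nu_0|=\int T\,d\nu_0=T(0)$.

The point $x=0$ corresponds to $\psi=\mathrm ih$ with $\sinh h=\sqrt{\lambda/r}$. Therefore
$$T(0)=\tfrac12\sum_\pm(\cosh h\pm\beta\sinh h)^2e^{\pm2(d-1)h}.$$
Here $\cosh h=\sqrt{1+\lambda/r}$, $\beta\sinh h=\sqrt{\kappa+\lambda/r}$ and $2dh\le a$, which gives the first bound. If $\kappa=1$, one term vanishes and $T(0)=2\cosh^2(h)\,e^{2(d-1)h}\le2e^a$. □

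Now let $\Lambda\to\infty$, and let $a=o(\Lambda)$ be bounded below by a positive constant. Set
$$\lambda=\frac{a^2}{4(1+2\eta)\Lambda},\qquad d=\lceil\Lambda/\eta\rceil,\qquad r=\frac{d^2}{(1+2\eta)\Lambda}.\tag{4}$$
Then $2d\sqrt{\lambda/r}=a$, $\lambda=\Omega(1/\Lambda)$, $\lambda=o(\Lambda)$ and $\Lambda\le r=O(\Lambda)$. Let $f_j(x)=e^{-x}x^j/j!$.

**Lemma 3.** *Under (4), there is a finitely supported measure $\chi\ge0$ on $[\lambda,O(\Lambda)]$ with $\int(x/\lambda)\,d\chi=o(1)$ and the following property. Let $\mu,\mu'\ge\chi$ be finite measures on $[0,\infty)$. Suppose $\mu-\mu'$ is supported on $[0,\lambda+r]$, annihilates polynomials of degree at most $d$, and has $\|\mu-\mu'\|\le4$. Then*
$$\sum_{j\ge0}\Big(\sqrt{\textstyle\int f_j\,d\mu}-\sqrt{\textstyle\int f_j\,d\mu'}\Big)^2=o(1/R).$$

*Proof.* Let $\rho=\lambda+r$ and $u=d/\rho$, so that $u\to(1+2\eta)\eta$. We approximate $f_j$ on $[0,\rho]$ by Bernstein's contour argument.

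The function $\psi\mapsto f_j(\rho\sin^2(\psi/2))$ is entire, even and $2\pi$-periodic. We have $|f_j(z)|\le e^{|z|-\operatorname{Re}z}=e^{2(\operatorname{Im}\sqrt z)^2}$. So on the lines $|\operatorname{Im}\psi|=u$ its modulus is at most $e^{2\rho\sinh^2(u/2)}=e^{\rho(\cosh u-1)}$. Its $l$-th Fourier coefficient is therefore at most $e^{\rho(\cosh u-1)-|l|u}$ in modulus.

Truncating at $|l|\le d$ gives a polynomial in $x$ of degree at most $d$. For large $R$, its distance from $f_j$ on $[0,\rho]$ is at most
$$\frac2u\,e^{\rho(\cosh u-1)-du}\le\frac2u\exp\Big(-(1-u^2)\frac{d^2}{2\rho}\Big)=O\big(R^{-(1+\eta)/2}\big).$$
Here we used $\cosh u-1\le u^2(1+u^2)/2$ for $u\le1$, and $d^2/\rho=(1+2\eta+o(1))\Lambda$. Thus $\Delta_j=\int f_j\,d(\mu-\mu')$ satisfies $\Delta_j^2=O(R^{-1-\eta})$, uniformly in $j$.

Put $J=\lceil8\rho\rceil$ and $\chi=\Lambda^{-4}\sum_{j=0}^J\langle\lambda+j\rangle$. Then $\int(x/\lambda)\,d\chi=O(1/\Lambda)$. For $j\le J$,
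$$\int f_j\,d\mu\ge\Lambda^{-4}f_j(\lambda+j)\ge\Lambda^{-4}e^{-\lambda-1}J^{-1/2}=R^{-o(1)}.$$
The $j$-th summand is at most $\Delta_j^2/\int f_j\,d\mu$, so these terms total at most $R^{-1-\eta+o(1)}$. The summand is also at most $|\Delta_j|$, so the terms with $j>J$ total at most
$$4P(\mathrm{Poi}(\rho)>J)\le4e^{(e-1)\rho-J}\le4R^{-6}.\qquad\square$$

**Lemma 4.** *If $p\le1/100$ and $p\ell\le1/100$, then $m^*\ge\log(1/(4\delta))/(400\,\varepsilon^2p\ell)$. In particular, $m^*=\Omega(1/(p\varepsilon^2R))$.*

*Proof.* Take a perfect matching on $n$ nodes, with communities $0,\dots,K$ and $K=\lceil16\ell\rceil$. Label the edges independently as follows. For each $i\ge1$, the endpoints get $(i,i)$ with probability $2p(1-\phi)$, and each of $(i,0)$ and $(0,i)$ with probability $2p\phi$. Otherwise they get $(0,0)$. For $\phi\le1/4$, this last outcome has probability at least $1/2$.

As $n\to\infty$, each community $i\ge1$ has volume fraction tending to $2p$, and the loss tends to $K\phi\,(1+2p/(1-2pK))$. Compare $\phi=\ell/K$ with $\phi=(1+5\varepsilon)\ell/K\le1/4$. Both limiting losses exceed $\ell$, and $(1+5\varepsilon)(1-\varepsilon)>1+\varepsilon$. So a valid estimator gives a test whose errors sum to at most $2\delta+o_n(1)$.

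An estimator of size $m$ inspects at most $m$ independently labelled edges. The two laws of an edge satisfy
$$\mathsf h^2\le\sum_o\frac{(Q(o)-Q'(o))^2}{Q(o)}\le100\varepsilon^2p\ell\,(1+\ell/K+2p\ell)\le200\varepsilon^2p\ell\le1 .$$
Le Cam's bound, with $n\to\infty$, gives $2\delta\ge\frac12e^{-400m\varepsilon^2p\ell}$. □

*Proof of Theorem 3(a).* Let $\alpha=\operatorname{arccosh}(1/\varepsilon)$, so that $\alpha>1.3$ and $\alpha=o(\Lambda)$. Since $(\log\cosh)'\ge1/2$ on $[0.6,\infty)$,
$$\cosh(\alpha+2\eta)\ge e^\eta/\varepsilon,\qquad\cosh(\alpha-8\eta)\le e^{-4\eta}/\varepsilon.\tag{5}$$

**Upper bound.** Run Algorithm 1 with
$$s=(1-\eta)\Lambda,\qquad\lambda=\frac{(\alpha+2\eta)^2}{4s},\qquad b=\lambda/p,\qquad q=\eta,$$
and take $\xi=\eta\varepsilon/2$ in Theorem 2. By (5), the relative error there is at most $(e^{-\eta}+\eta/2)\varepsilon\le\varepsilon$. As $\sigma=O(\sqrt\Lambda)$, $\varepsilon=R^{-o(1)}$ and $\mathcal L\ge Rt$, the failure probability is at most $2\exp(-tR^{\eta-o(1)})$. This is negligible.

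Moreover $b/t\ge\lambda R\to\infty$. Outside a negligible event there are thus at most $(1+\eta)b$ roots and $2\eta b$ neighbours. We abort otherwise. Hence
$$m^*\le(1+3\eta)b=(1+O(\eta))\frac{\alpha^2}{4p\Lambda}.$$

**Two priors.** For the lower bound, use (4) with $a=\alpha-8\eta$. Take $\nu_0$ from Lemma 2 with $\kappa=\eta^2$. Put $\theta=(1+\eta)\varepsilon$ and $\nu=\theta\nu_0$, so that $\int d\nu=\theta$. By (5),
$$\|\nu\|\le\int W\,d|\nu|\le(1+\eta)^3e^{-4\eta}+o(1)\le e^{-\eta}+o(1).\tag{6}$$
For large $R$ we can therefore add a non-negative multiple of $\langle\lambda\rangle$ to $\chi$ to obtain $\chi'$ with $\|\nu\|+2\|\chi'\|=1$.

Each of $K=\lceil10\ell\rceil$ labels independently receives a weight $x_i\ge\lambda$ and a type, *open* or *closed*. Under hypothesis $+$, the joint law is $\nu^++\chi'$ on the open type and $\nu^-+\chi'$ on the closed type. Under hypothesis $-$, the types are exchanged. A label is open with probability $(1\pm\theta)/2$.

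By (6), $\mathbb Ex_i=O(\lambda)$, and always $x_i/\lambda=O(\Lambda^2)$. Let $K_o$ be the number of open labels, and put $b=\lambda/((1+\eta)^3p)$. Both $\varepsilon^2K/t$ and $K/(\Lambda^4t)$ tend to infinity. By Hoeffding's inequality, outside a negligible event,
$$\Big|K_o-\frac{(1\pm\theta)K}2\Big|\le\frac{\eta\varepsilon K}8,\qquad\sum_ix_i=O(K\lambda)=O(p\ell b)\le\eta b.\tag{7}$$
The last step uses $p\ell\to0$.

**The partition.** Add a label $0$ of weight $b$. Let $Q_o$ be the distribution proportional to weight on the open labels together with $0$. Define $Q_c$ in the same way from the closed labels together with $0$.

The graph is a perfect matching on $n$ nodes. Independently, each edge draws a token from $Q_c$ and each node draws a token from $Q_o$. A node joins the community named by its edge's token if that token is non-zero. Otherwise it joins the community named by its own token.

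As $n\to\infty$, a closed label $i$ has limiting volume fraction $Q_c(i)$ and conductance $0$. A label $i$ that is open or zero has limiting volume fraction $Q_c(0)Q_o(i)$ and conductance $1-Q_o(i)$. The limiting loss is therefore exactly $K_o$. Under (7), every limiting volume fraction is at least $\lambda/((1+\eta)^2b)=(1+\eta)p$. This includes label $0$, because $p\to0$ gives $b\ge\lambda$.

The priors have finite support. So we can choose $n$ large enough that, outside a negligible event, all $K+1$ communities have volume fraction at least $p$ and
$$|\mathcal L-(1\pm\theta)K/2|\le\eta\varepsilon K/4 .$$
In particular $\mathcal L\ge\ell$. Now $(1\pm\theta)(1\mp\varepsilon)=1-\varepsilon\theta\pm\eta\varepsilon$. Hence an estimate in $(1\pm\varepsilon)\mathcal L$ lies above $(1-\varepsilon\theta)K/2$ under $+$ and below it under $-$. A valid estimator thus identifies either hypothesis with error at most $\delta+o(\delta)$.

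**Indistinguishability.** Suppose a valid estimator has size $m\le(1-\eta)b$. Each row it reads exposes at most one new token of each kind. Even if it is adaptive, it can therefore be simulated from $m$ independent draws from each of $Q_o$ and $Q_c$.

Consider the experiment that reveals, for each $i\in\{1,\dots,K\}$, a count $N_i\sim\mathrm{Poi}(x_i)$, and also the type of $i$ if $N_i\ge1$. For each type, form a list with $N_i$ copies of each label $i$ of that type. Add an independent $\mathrm{Poi}(b)$ number of zeros and shuffle. Given the weights, the types and the two lengths, the lists are independent i.i.d. samples from $Q_o$ and $Q_c$. Both lengths are at least $m$ outside a negligible event. So this experiment admits a test whose errors sum to at most $2\delta+o(\delta)$.

Under either hypothesis, the $K$ observations are i.i.d. The outcome $N_i=0$ has the same probability under both, since the law of $x_i$ is the same. For $j\ge1$, the outcomes $(j,\text{open})$ and $(j,\text{closed})$ have probabilities $\int f_j\,d(\nu^\pm+\chi')$ and $\int f_j\,d(\nu^\mp+\chi')$.

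Apply Lemma 3 to $\mu=\nu^++\chi'$ and $\mu'=\nu^-+\chi'+\theta\langle0\rangle$. The atom at $0$ does not affect the terms with $j\ge1$. We get $\mathsf h^2=o(1/R)$ for one observation, so $K\mathsf h^2=o(t)$. Le Cam's bound gives
$$(2+o(1))e^{-t}\ge\tfrac12e^{-o(t)},$$
which is false for large $R$, because $t\ge\log5$. Hence
$$m^*>(1-\eta)b=(1-O(\eta))\frac{\alpha^2}{4p\Lambda}.$$
Letting $\eta\to0$ in both bounds proves (a). □

*Proof of Theorem 3(b).* The preceding proof applies to every admissible sequence. So there is an absolute $c_1\in(0,1)$ such that the following hold whenever $R^{-c_1}\le\varepsilon\le1/2$:

- Algorithm 1, tuned as above with $\eta=1/20$, has $6t\le b=O(U/p)$ and fails with probability at most $\delta/2$.
- If also $p\ell\le c_1$, then $m^*\ge\log^2(1/\varepsilon)/(8p\log R)$.

Indeed, counterexamples with $c_1\to0$ would form an admissible sequence.

For the upper bound, it remains to treat $\varepsilon<R^{-c_1}$. Then $\log(2+R)=O(\log(1/\varepsilon))$, so $\log(e/\varepsilon)=O(U)$. Apply Theorem 1 with $\lambda=32\log(e/\varepsilon)+64/(\varepsilon^2R)$. Again $6t\le b=O(U/p)$, and the failure probability is at most $2\delta^2\le\delta/2$. In both cases the batch exceeds $4b$ nodes with probability at most $e^{-b/3}\le\delta/2$, and we abort if it does.

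For the lower bound, let $c_0=\min(c_1,1/100)$. If $R\le\max(1/\varepsilon,2^{1/c_1})$, then $U=O(1/(\varepsilon^2R))$ and Lemma 4 suffices. Otherwise put $\varepsilon'=\max(\varepsilon,R^{-c_1})\le1/2$, which satisfies $\log(1/\varepsilon')\ge c_1\log(1/\varepsilon)$. Since $m^*$ is non-increasing in $\varepsilon$, we get $m^*\ge c_1^2\log^2(1/\varepsilon)/(8p\log R)$. Together with Lemma 4, this gives $m^*=\Omega(U/p)$. □

### A.4 UNIFORM NODE BATCHES

*Proof of Corollary 1.* Take $b$ and $\lambda$ from the proof of Theorem 3(b), and let $m=\lceil4b/\gamma\rceil$. If $m\ge n$, read the whole graph.

Otherwise, a uniform $m$-set in random order can simulate $m$ independent uniform nodes. After $j$ distinct nodes have appeared, repeat a uniformly chosen one of them with probability $j/n$, and take the next unused node otherwise.

Draw $\mathrm{Poi}(b/\gamma)$ ordered pairs of such nodes, and keep $(u,v)$ with probability $\mathbf A_{uv}/A_{\max}$. The nodes run out with probability at most $e^{-b/3}\le\delta/2$. Apart from this event, the kept pairs are the root–neighbour pairs of Section 4.1, with some parameter $b'\ge b$. Discard neighbours independently to obtain the required $q$. Theorems 1 and 2 then apply with the same $\lambda$, because $\mathbf H$ is also $(\lambda/b')$-balanced. □

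### A.5 SUPPORT SIZE

*Proof of Theorem 4.* Here $R=k/t$ and $\alpha=\log(1/(2\varepsilon))$. We take $\eta$ small enough that $16\eta\le\log(1/(2\varepsilon_0))$.

**Upper bound.** Put $a=\alpha+2\eta$, $\sigma=2\sqrt{(1-\eta)\Lambda}$ and $\lambda=a^2/\sigma^2$. With $v=\sqrt{z/\lambda-1}$, define
$$G(z)=\frac{(1+\mathrm iv)^2e^{\mathrm iav}+(1-\mathrm iv)^2e^{-\mathrm iav}}{4e^a}\cdot\frac{\sin^2\sqrt z}{z}.$$
The first factor is even in $v$, so $G$ is entire. It is real on the real axis, and $G(0)=1$. For real $x\ge\lambda$,
$$|G(x)|\le\frac{x}{2\lambda e^a}=e^{-2\eta}\varepsilon\,\frac x\lambda.\tag{8}$$
For complex $z$, we have $|1\pm\mathrm iv|^2\le4+2|z|/\lambda$ and $|\sin w|\le e^{|\operatorname{Im}w|}\min(1,|w|)$. With (3), these give $|G(z)|\le(2+1/\lambda)e^{(\sigma+2)y(z)}$. Define $g$ from $G$ as in (2). Since $\lambda=\Omega(1/\Lambda)$ and $\lambda=o(\Lambda)$, Lemma 1 yields $|1-g(j)|\le R^{(1-\eta)/2+o(1)}$, uniformly in $j$.

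Draw $\mathrm{Poi}(\lambda k)$ samples and output $\sum_i(1-g(N_i))$, where $N_i$ counts symbol $i$. Unseen symbols contribute zero. The support has at most $k$ symbols. Their counts are independent Poisson variables, with means at least $\lambda$ that sum to $\lambda k$.

By (8), the bias is at most $e^{-2\eta}\varepsilon k\le(1-\eta)\varepsilon k$. By Hoeffding's inequality, a deviation of $\eta\varepsilon k$ has probability at most $2\exp(-tR^{\eta-o(1)})$, which is negligible. Drawing more than $(1+\eta)\lambda k$ samples is also negligible. Hence $m^*_{\rm supp}\le(1+O(\eta))k\alpha^2/(4\Lambda)$.

**Lower bound.** Use (4) with $a=\alpha-8\eta$, and Lemma 2 with $\kappa=1$, so that $W(x)=x/\lambda$. Put $\theta=2(1+\eta)\varepsilon$ and $\nu=\theta\nu_0$. Since $\int x\,d\nu=0$,
$$\int\frac x\lambda\,d\nu^+=\int\frac x\lambda\,d\nu^-\le\theta e^a=(1+\eta)e^{-8\eta}\le1-2\eta .$$
Add $\chi$ and a common non-negative multiple of $\langle\lambda\rangle$ to $\nu^+$ and $\nu^-$, so that both integrals equal $1-\eta$. Both measures then have mass below one. Complete them by atoms at $0$ to probability measures $\mu_\pm$. Then $\mu_+-\mu_-=\nu-\theta\langle0\rangle$, and Lemma 3 applies to this pair.

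Draw $x_1,\dots,x_k$ independently from $\mu_\pm$, and consider the distribution $(x_i/S)_i$ with $S=\sum_ix_i$. By Hoeffding's inequality, outside a negligible event, $(1-2\eta)\lambda k\le S\le\lambda k$ and the support size is within $\eta\varepsilon k/2$ of its mean. All non-zero masses are then at least $1/k$. The two mean support sizes differ by $\theta k=2(1+\eta)\varepsilon k$, so a valid estimator identifies the hypothesis.

Independent counts $N_i\sim\mathrm{Poi}(x_i)$ supply, after shuffling, at least $(1-3\eta)\lambda k$ i.i.d. samples outside a negligible event. A valid estimator using no more samples would give a test on the counts whose errors sum to at most $2\delta+o(\delta)$. Lemma 3 gives $k\mathsf h^2=o(t)$, so Le Cam's bound excludes such a test, as before. Hence $m^*_{\rm supp}\ge(1-O(\eta))k\alpha^2/(4\Lambda)$. Letting $\eta\to0$ completes the proof. □
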